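\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\vn}{\mathsf{n}}
\newcommand{\vi}{\mathsf{i}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\adr}{\mathrm{adr}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\car}{\mathrm{car}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\tile}{\mathrm{tile}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\Zero}{\mathrm{Zero}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\Adj}{\mathrm{Adj}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Ax}{\mathrm{Ax}}

\title{Nested Schemata and Linear Temporal Logic:\\
One Exponential for Every Two Iterations}
\author{Claude}
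\date{Autonomous unpublished manuscript}
\titlerunning{Nested Schemata and Linear Temporal Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Aravantinos, Caferra and Peltier translated sequential propositional schemata
into Linear Temporal Logic (LTL) and raised the case of nested iterations.
We consider nested schemata whose indices and bounds are constants or variables
plus constants; both bounds of an iteration may depend on enclosing iterations.
For each fixed nesting depth $d\geq 3$, the translation into LTL costs exactly
$k$ exponentials and satisfiability is $k$-EXPSPACE-complete, where
$k=\lfloor (d-1)/2\rfloor$ for unary constants and $k=\lfloor d/2\rfloor$ for
binary ones. The lower bounds on translations are unconditional.
We also prove that satisfiability of first-order sentences of quantifier rank
$d\geq 3$ on finite or infinite words, with order and arbitrarily many unary
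predicates, is $\lfloor (d-1)/2\rfloor$-EXPSPACE-complete.
\end{abstract}

\section{Introduction}

A \emph{propositional schema} \cite{tab09} describes a family of propositional
formulae, one for each value of a parameter $\vn$, by means of indexed
propositions such as $p_{\vi+1}$ and iterations such as
$\bigwedge_{\vi=0}^{\vn-1}s$. Aravantinos, Caferra and Peltier \cite{source}
showed that \emph{sequential} schemata, in which iterations are not nested, can
be translated into LTL and back. With unary constants both translations are
polynomial, so satisfiability is PSPACE-complete. They propose to extend this
work to nested iterations. For the nested classes of \cite{nested,jair}, they
mention a double exponential translation and conjecture that no polynomial one
exists.

Nested iterations also appear within \cite{source}. Its first correct
translation of LTL (Section 5.2) expresses ``until'' by a conjunction over the
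instants between the current one and a later one. When the temporal operators
are nested, this gives iterations of the form $\bigwedge_{\vz=\vx}^{\vy-1}s$,
where \emph{both} $\vx$ and $\vy$ are bound further out. That translation is set
aside because its output is not sequential. It is natural to ask how much it
costs to bring such schemata back into LTL.

We answer this question for every nesting depth $d\geq 3$. The following table
gives the number $k$ of exponentials that is necessary and sufficient. In each
case satisfiability is $k$-EXPSPACE-complete.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|cccccc|c}
nesting depth & 3&4&5&6&7&8& $d\geq 3$\\ \hline
unary constants & 1&1&2&2&3&3& $\lfloor (d-1)/2\rfloor$\\
binary constants & 1&2&2&3&3&4& $\lfloor d/2\rfloor$
\end{tabular}
\end{center}
Thus a polynomial translation is impossible from depth $3$ on, without any
complexity-theoretic assumption. With unary constants, a double exponential
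translation exists up to depth $6$ and no further. In the classes of
\cite{nested,jair} an iteration cannot start at a bound variable. Our hard
instances use this feature, so we make no claim about the conjecture for those
two classes.

Our schemata are close to first-order logic on words, and the same proofs
determine the complexity of that logic at each quantifier rank $d\geq3$. Its
satisfiability problem has been known to be non-elementary since Stockmeyer
\cite{stockmeyer}; see also \cite{reinhardt,frickgrohe}. The usual translation
into automata pays one exponential per quantifier alternation, which at rank $d$
gives a tower of height $d-O(1)$. The bounds for Feferman--Vaught decompositions
in \cite{sankaran} and the fine-grained bounds for Courcelle's theorem in
\cite{finegrained} likewise have one exponential per block of quantifiers. At
the low end, rank $2$ lies in the two-variable fragment, which is
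NEXPTIME-complete \cite{evw}, and adding a ``between'' predicate to this
fragment makes it EXPSPACE-hard \cite{between}. To our knowledge the height of
the tower had not been determined as a function of the rank. It is half of what
the usual translation gives.

The upper bound alternates between two representations of a formula: a pair of
nondeterministic automata, and a bimachine in the sense of Sch\"utzenberger
\cite{bimachine}. Eliminating a quantifier turns either one into the other, and
only one direction costs an exponential. This gives $\lfloor d/2\rfloor$. A
second argument shows that, with unary constants, the \emph{four} innermost
quantifiers together cost one exponential. The lower bound uses Stockmeyer's
nested counters, arranged so that each level takes two iterations. Its first
level is essentially the tiling reduction of \cite{between}.

Section~\ref{sec:def} fixes the definitions, and Section~\ref{sec:int} relates
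schema interpretations to words. Section~\ref{sec:up} constructs the translation
into LTL, and Section~\ref{sec:low} proves the matching lower bounds.
Section~\ref{sec:fo} treats first-order logic, and Section~\ref{sec:end} lists
some remaining questions.

\section{Definitions and notations}\label{sec:def}

We write $\#x$ for the size of an object $x$. Integer constants are written
either in unary or in binary. Let $\exp_0(x)=x$ and
$\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPSPACE consists of the problems
decidable in space $\exp_k(\poly)$, so $0$-EXPSPACE is PSPACE. Hardness refers
to polynomial-time reductions. The depth or rank under consideration is always
fixed, and polynomials may depend on it. The number of propositional variables
or predicates is not fixed.

\subsection{Schemata}

As in \cite{source}, arithmetic variables are written in sans serif and $\vn$ is
the parameter. A \emph{term} has the form $c$, $\vn+c$ or $\vi+c$, where
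$c\in\mathbb{Z}$ and $\vi$ is a variable other than $\vn$.

\begin{definition}
\emph{Nested schemata} are given by the grammar
\[
 s ::= \top \mid p_e \mid \neg s \mid s\land s \mid \bigwedge_{\vi=e}^{f}s
\]
where $p$ is a propositional variable and $e,f$ are terms. Every variable other
than $\vn$ in an index or a bound must be bound by an enclosing iteration. The
\emph{depth} of a schema is the maximal number of nested iterations in it.
\end{definition}

Other Boolean connectives are abbreviations, and distinct iterations bind
distinct variables. An \emph{interpretation} is a pair $(\sigma,n)$, where
$n\in\mathbb{N}$ is the value of $\vn$ and $\sigma(t)$ is the set of
propositional variables true at index $t\in\mathbb{Z}$. An iteration holds if
its body holds for all integer values of $\vi$ with $e\leq\vi\leq f$.

\begin{example}
The following schema has depth $3$. It says that a $q$ separates any two
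occurrences of $p$ in $[0,n]$:
\[
 \bigwedge_{\vx=0}^{\vn}\ \bigwedge_{\vy=\vx+1}^{\vn}
 \Big(p_\vx\land p_\vy\Rightarrow
 \neg\bigwedge_{\vz=\vx+1}^{\vy-1}\neg q_\vz\Big).
\]
\end{example}

A \emph{sequential propositional schema} (SPS) \cite{source} has depth at most
$1$, its iterations range from $0$ to $\vn-1$, and its indices are $c$ or
$\vn+c$ outside iterations and $\vi+c$ inside, with $c\in\mathbb{N}$. The
constants of an SPS will always be unary.

\subsection{LTL}

We use LTL with the operators $\mathrm{X}$ and $\mathrm{U}$ over infinite
sequences $\sigma(0)\sigma(1)\cdots$. Its satisfiability problem is in PSPACE
\cite{sc}, and the models of a formula $\phi$ are recognised by a B\"uchi
automaton with $2^{O(\#\phi)}$ states \cite{vw}. Following \cite{source}, the
parameter is encoded by a reserved variable $\mathrm{lt}$. An LTL interpretation
is an \emph{initial segment of length $n$} if $\mathrm{lt}$ holds exactly at the
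instants $t<n$.

\begin{definition}
Let $\mathcal{P}$ be the set of propositional variables of a schema $s$. The
\emph{trace} of $(\sigma,n)$, or of an initial segment $\sigma$ of length $n$,
is the word $(\sigma(0)\cap\mathcal{P})\cdots(\sigma(n)\cap\mathcal{P})$. An
SPS, or an LTL formula all of whose models are initial segments,
\emph{represents} $s$ if its models have the same set of traces as the models of
$s$.
\end{definition}

A representation of $s$ may use auxiliary variables. It is satisfiable iff $s$
is.

\begin{theorem}[{\cite[Section 4]{source}}]\label{thm:source}
An LTL formula representing a given SPS can be computed in polynomial time.
\end{theorem}

\subsection{First-order logic on words}

Until Section~\ref{sec:fo}, first-order formulae are interpreted on nonempty
finite words over $\{0,1\}^m$, with one bit for each unary predicate of the
formula. The atoms are $P(x)$, for such a predicate $P$, and $x\leq y+c$, for
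$c\in\mathbb{Z}$. Formulae are built with $\neg$, $\land$ and $\exists$, and the
\emph{rank} is the maximal number of nested quantifiers. The fragment with $c=0$
only is the usual logic FO$[<]$.

An assignment to the free variables is coded by a \emph{marked word}: each
letter has one more bit per variable, and this bit is set at exactly one
position. Since words are nonempty, inserting a dummy quantifier does not change
the meaning of a formula.

Automata will be described succinctly, as they have to be written back as
schemata.

\begin{definition}
An \emph{automaton of width $b\geq1$} is a nondeterministic finite automaton
with state set $\{0,1\}^b$, given by Boolean circuits $I(q)$, $T(q,a,q')$ and
$F(q)$ for its initial states, transitions and final states. Its \emph{size} is
the total number of inputs and gates of these circuits.
\end{definition}

\section{Translating interpretations}\label{sec:int}

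In this section $s$ is a nested schema of depth at most $d$, where $d\geq3$. Let
$c_0\geq1$ be the least positive bound on the absolute values of its constants,
and let $C=(d+1)c_0$.

\subsection{From schemata to words}

When $s$ is evaluated in $(\sigma,n)$, a variable bound at nesting level $j$
stays in $[-jc_0,n+jc_0]$, by induction on $j$. Hence all indices and bounds lie
in $[-C,n+C]$. We say that a word \emph{encodes} $(\sigma,n)$ if it has length
$n+2C+1$ and, numbering its positions from $-C$ to $n+C$, the predicate $P_p$
holds at $t$ iff $p\in\sigma(t)$, for each variable $p$ of $s$. The word may
carry further predicates.

\begin{proposition}\label{prop:tofo}
One can compute in polynomial time a sentence $\phi_s$ of rank at most $d$, with
constants written as in $s$, such that every model of $\phi_s$ encodes a model
of $s$ and every model of $s$ is encoded by a model of $\phi_s$.
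\end{proposition}

\begin{proof}
We add predicates $Z$ and $E$ for the positions $0$ and $n$, with the axioms
\begin{gather*}
 \forall x\,\big(Z(x)\Leftrightarrow
   \exists y\,(x=y+C\land\forall z\ y\leq z)\big),\\
 \forall x\,\big(E(x)\Leftrightarrow
   \exists y\,(y=x+C\land\forall z\ z\leq y)\big),\qquad
 \exists x\exists y\,(Z(x)\land E(y)\land x\leq y).
\end{gather*}
For a term $e$ equal to $\vi+c$, $c$ or $\vn+c$, let $\Val_e(x,y)$ be,
respectively,
\[
 y=x+c,\qquad \exists z\,(Z(z)\land y=z+c),\qquad \exists z\,(E(z)\land y=z+c).
\]
For each atom $p_e$ of $s$ we add a predicate $Q_{p,e}$. For each bound $e$
containing no bound variable we add predicates $G_e$ and $L_e$. Their axioms are
\begin{gather*}
 \forall x\forall y\,\big(\Val_e(x,y)\Rightarrow
   (Q_{p,e}(x)\Leftrightarrow P_p(y))\big),\\
 \forall x\forall y\,\big(\Val_e(x,y)\Rightarrow
   (G_e(x)\Leftrightarrow y\leq x)\land(L_e(x)\Leftrightarrow x\leq y)\big).
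\end{gather*}
All these axioms have rank at most $3$. Every interpretation has an encoding
that satisfies them, and every word that satisfies them is an encoding.

Now read the bound variables of $s$ as first-order variables. Replace each
iteration $\bigwedge_{\vi=e}^f s'$ by
$\forall\vi\,(e\leq\vi\land\vi\leq f\Rightarrow s')$. A comparison with a term
containing a bound variable is an atom; the other comparisons are written
$G_e(\vi)$ and $L_f(\vi)$. Replace $p_e$ by $Q_{p,e}(\vi)$, where $\vi$ is the
bound variable of $e$ if there is one, and any bound variable in scope
otherwise. Outside all iterations, use $\exists x\,Q_{p,e}(x)$. The resulting
sentence has rank at most $d$. Since all indices and bounds are positions of the
word, it has the same truth value as $s$ on encodings that satisfy the axioms.
We let $\phi_s$ be its conjunction with the axioms. \qed
\end{proof}

\subsection{From automata to SPS}

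\begin{proposition}\label{prop:tosps}
From an automaton of size $g$ accepting exactly the models of $\phi_s$, an SPS
representing $s$ can be computed in time $\poly(g,C,\#s)$.
\end{proposition}

\begin{proof}
Take fresh variables $\bar a$ for the bits of a letter and $\bar q$ for those of
a state. Write each circuit as a propositional formula with one fresh variable
per gate, indexed like the first argument of the circuit. The SPS is the
conjunction of
\[
 I(\bar q_0)\land
 \bigwedge_{\vi=0}^{\vn-1}T(\bar q_\vi,\bar a_\vi,\bar q_{\vi+1})
 \land F(\bar q_{\vn+2C+1}),
\]
of the formulae $T(\bar q_{\vn+c},\bar a_{\vn+c},\bar q_{\vn+c+1})$ for
$0\leq c\leq 2C$, and, for each variable $p$ of $s$, of
\[
 \bigwedge_{\vi=0}^{\vn-1}(p_\vi\Leftrightarrow a^p_{\vi+C})
 \land(p_\vn\Leftrightarrow a^p_{\vn+C}),
\]
where $a^p$ is the bit of $P_p$. It states that $\bar a_0\cdots\bar a_{n+2C}$ is
accepted, and that the trace is that of the interpretation encoded by this
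word. \qed
\end{proof}

\section{Embedding nested schemata in LTL}\label{sec:up}

It remains to translate first-order formulae into small automata. Every
construction in this section takes time polynomial in the stated bound on the
size of its result.

\subsection{Two quantifiers for one exponential}

\begin{definition}
Let $\phi$ be a formula and $U$ a set of unmarked words.
\begin{itemize}
\item An automaton \emph{recognises $\phi$ over $U$} if, among the markings of
words of $U$, it accepts exactly those satisfying $\phi$. A \emph{pair} for
$\phi$ consists of automata recognising $\phi$ and $\neg\phi$. Its width and
size are the maxima of theirs.
\item A \emph{bimachine} for $\phi$ over $U$ consists of two deterministic
machines and a circuit $f$. Each machine is given by an initial state and a
circuit for the next state. The first reads a word $u$ from left to right and
reaches a state $\lambda(u)$. The second reads a word $v$ from right to left and
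reaches a state $\rho(v)$. For every marking of a word of $U$, and
\emph{every} factorisation $uav$ of it with $a$ a letter,
$f(\lambda(u),a,\rho(v))$ must be the truth value of $\phi$. The size is the
total size of the circuits.
\end{itemize}
\end{definition}

The next four lemmas hold over an arbitrary set $U$, the same in the hypothesis
and the conclusion. Elsewhere, $U$ is the set of all words unless specified.

\begin{lemma}\label{lem:bool}
Let $\phi$ be a Boolean combination, of length $\ell$, of formulae that have
pairs of width at most $b$ and size at most $g$. Then $\phi$ has a pair of width
$O(\ell b)$ and size $O(\ell g)$. If the components have bimachines of size at
most $g$, then $\phi$ has a bimachine of size $O(\ell g)$.
\end{lemma}

\begin{proof}
For pairs, guess truth values of the components that give $\phi$ the desired
value, and run in parallel the automata that confirm these guesses. For
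bimachines, run all of them in parallel and combine the outputs. \qed
\end{proof}

\begin{lemma}\label{lem:dear}
If $\phi$ is recognised by an automaton of width $b$ and size $g$, then
$\exists y\,\phi$ has a bimachine of size $2^{O(b)}g$.
\end{lemma}

\begin{proof}
An automaton of width $b+1$ and size $O(g)$ recognises $\exists y\,\phi$: it
guesses the mark of $y$ and remembers whether it has placed it. Let $\lambda(u)$
be the set of its states reachable on $u$ from an initial state, and $\rho(v)$
the set of its states from which $v$ is accepted. Both are vectors of $2^{b+1}$
bits. The circuit $f$ tests whether some transition on $a$ leads from
$\lambda(u)$ to $\rho(v)$. Each of the three circuits uses one copy of the
transition circuit per pair of states. \qed
\end{proof}

The next quantifier costs only a constant factor, whatever its polarity. The
reason is that moving a mark to a position changes neither the prefix nor the
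suffix around that position.

\begin{lemma}\label{lem:cheap}
If $\phi$ has a bimachine of size $g$, then $\exists x\,\phi$ has a pair of size
$O(g)$.
\end{lemma}

\begin{proof}
We guess the backward run, as in the classical simulation of bimachines by
transducers (cf.\ \cite{em}). The input carries no mark for $x$. For an input
letter $a$, let $a^1$ and $a^0$ be $a$ with and without this mark. States are
triples $(l,r,\beta)$, where $l$ and $r$ are states of the two machines and
$\beta$ is a bit. There is a transition on $a$ from $(l,r,\beta)$ to
$(l',r',\beta')$ iff the first machine goes from $l$ to $l'$ on $a^0$, the
second goes from $r'$ to $r$ on $a^0$, and
\[
 \beta'=\beta\lor f(l,a^1,r').
\]
Initial states have $l=\lambda(\varepsilon)$ and $\beta=0$. On each input there
is exactly one run that starts in an initial state and ends with
$r=\rho(\varepsilon)$. In this run, the value of $f$ at position $t$ is the
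truth value of $\phi$ for $x=t$. So the last value of $\beta$ is the truth value
of $\exists x\,\phi$. We obtain the two automata by taking as final the states
with $r=\rho(\varepsilon)$ and $\beta=1$, respectively $\beta=0$. \qed
\end{proof}

After inserting dummy quantifiers, a formula $\phi$ of rank at most $r+2$ is a
Boolean combination of formulae $\exists x\,\psi$, where each $\psi$ is a
Boolean combination of formulae $\exists y\,\chi$ with $\chi$ of rank at most
$r$. We call these $\chi$ the \emph{inner formulae} of $\phi$.

\begin{lemma}\label{lem:two}
If the inner formulae of $\phi$ are recognised by automata of width at most $b$
and size at most $g$, then $\phi$ has a pair of size
$2^{O(b)}\cdot g\cdot(\#\phi)^2$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:dear} and~\ref{lem:bool} give a bimachine for each $\psi$.
Lemmas~\ref{lem:cheap} and~\ref{lem:bool} then give a pair for $\phi$. \qed
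\end{proof}

\begin{proposition}\label{prop:bin}
Fix $r\geq0$. Every formula $\phi$ of rank at most $r$, with binary or unary
constants, has a pair of size $\exp_{\lfloor r/2\rfloor}(\poly(\#\phi))$.
\end{proposition}

\begin{proof}
Atoms have bimachines of polynomial size. For $P(x)$, each machine records
whether it has read the mark of $x$ on a letter satisfying $P$. For $x\leq y+c$,
each machine records which of the two marks it has read and how many letters it
has read since each, up to $|c|+1$. If it reads both marks, it also records the
truth value of the atom. This takes $O(\log(|c|+2))$ bits.

By Lemmas~\ref{lem:bool} and~\ref{lem:cheap}, formulae of rank at most $1$ have
pairs of polynomial size. Lemma~\ref{lem:two} leads from $r$ to $r+2$ with one
exponential, since the width of an automaton is at most its size. \qed
\end{proof}

\subsection{Saving one more quantifier with unary constants}

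Proposition~\ref{prop:bin} spends two exponentials on rank $4$. We now show that
one is enough for unary constants. The bound in Lemma~\ref{lem:two} is
exponential in the width but linear in the size. We exploit this by writing
extra information on the word, so that the inner formulae have automata of
polynomial width and exponential size.

Let the alphabet be $\{0,1\}^m$ with $m\geq1$, let $N=2^m$, and let $K\geq1$
bound the absolute values of the constants in the formulae considered.

\begin{definition}
The \emph{summary} $\mu(u)$ of a possibly empty word $u$ consists of its prefix
and its suffix of length $\min(K,|u|)$, and of its \emph{count vector}, which
gives the number of occurrences of each letter, capped at $2K+1$. The
\emph{profile} of $u$ is the set
\[
 \nu(u)=\{(\mu(u'),a,\mu(u''))\mid u=u'au'',\ a\text{ a letter}\}.
\]
\end{definition}

The summary $\mu(uv)$ is computable from $\mu(u)$ and $\mu(v)$. So, for a triple
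$\tau=(\mu(u'),a,\mu(u''))$ and a letter $b$, we may put
\[
 \tau\cdot b=(\mu(u'),a,\mu(u''b)),\qquad
 b\cdot\tau=(\mu(bu'),a,\mu(u'')).
\]

\begin{lemma}\label{lem:sum}
Let $\theta$ have rank at most $1$, let $w=u_0a_1u_1\cdots a_hu_h$ with
$h\leq3$, and assign to each free variable of $\theta$ one of the displayed
positions $a_1,\dots,a_h$. The truth value of $\theta$ can be computed in time
$\poly(N,K,\#\theta)$ from this assignment, the letters $a_j$ and the summaries
$\mu(u_j)$.
\end{lemma}

\begin{proof}
The count vector of $u_j$ tells whether $|u_j|\leq 2K$. If so, it gives $|u_j|$,
and the summary determines $u_j$. Otherwise $u_j=v'vv''$ with $|v'|=|v''|=K$ and
$v$ nonempty. A letter occurs in $v$ iff its capped count exceeds its number of
occurrences in $v'v''$, which is at most $2K$. Replace each such $v$ by a word
containing each of its letters once.

Both before and after this change, a position in $v$, or separated by $v$ from a
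displayed position, is at distance more than $K$ from that displayed position.
Their comparisons depend only on their order. Hence the same combinations of
atoms are realised by the displayed positions and one further position, and
$\theta$ keeps its truth value. The new word has length $O(N+K)$, and we
evaluate $\theta$ on it. \qed
\end{proof}

There are doubly exponentially many summaries, but few of them occur in any one
profile. The reason is monotonicity, as in the small model property of
\cite{evw}.

\begin{lemma}\label{lem:prof}
Every profile has at most
$W=(2N(2K+1)+1)\,N^{2K+1}=2^{O(mK)}$ elements. From $\nu(u)$ and a letter $b$
one can compute $\mu(u)$, $\nu(ub)$ and $\nu(bu)$ in time $2^{O(mK)}$.
\end{lemma}

\begin{proof}
Let the position of $a$ in $u=u'au''$ move from left to right. The count vector
of $u'$ never decreases and that of $u''$ never increases, so each changes at
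most $N(2K+1)$ times. The positions thus form at most $2N(2K+1)+1$ intervals on
which both vectors are constant. On such an interval $\min(K,|u'|)$ and
$\min(K,|u''|)$ are constant, and hence so are the prefix of $u'$ and the suffix
of $u''$. The triple then depends only on at most $2K+1$ letters around the
position. This gives the bound.

The profile $\nu(u)$ is empty iff $u$ is. Otherwise any of its triples gives
$\mu(u)$. Finally
$\nu(ub)=\{\tau\cdot b\mid\tau\in\nu(u)\}\cup\{(\mu(u),b,\mu(\varepsilon))\}$,
and symmetrically for $\nu(bu)$. \qed
\end{proof}

We store a profile as a sorted list, padded to a fixed length of $2^{O(mK)}$
bits. Write $w_t$ for the letter of $w$ at position $t$, $w_{<t}$ and $w_{>t}$
for the factors before and after it, and $w_{(t,t')}$ for the factor strictly
between $t$ and $t'$. The \emph{annotation} of $w$ is the word whose letter at
$t$ is $(\nu(w_{<t}),w_t,\nu(w_{>t}))$. It does not depend on any marks. A
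formula is evaluated on an annotation by ignoring the profiles.

\begin{lemma}\label{lem:narrow}
Let $\chi(x,y)=\exists z\,\theta(x,y,z)$, where $\theta$ has rank at most $1$
and no other free variable. Over the set of annotations, $\chi$ has a pair of
width $O(mK)$ and size $2^{O(mK)}\poly(\#\theta)$.
\end{lemma}

\begin{proof}
We describe an automaton that computes the truth value of $\chi$ in a bit
$\beta$. The pair is obtained by accepting on either value. The automaton waits
for the first mark.

Suppose that both marks are on the same position $t$. For each $z<t$, the
summaries needed by Lemma~\ref{lem:sum} are given by a triple of $\nu(w_{<t})$
and by $\mu(w_{>t})$, and every triple comes from some such $z$. The cases $z=t$
and $z>t$ are similar. So the annotated letter at $t$ determines the answer.

Otherwise we may assume $x<y$, by symmetry. For $x\leq t<y$ put
\begin{align*}
 \ell_t&=(\mu(w_{<x}),\,w_x,\,\mu(w_{(x,t+1)}))\ \in\ \nu(w_{<t+1}),\\
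 r_t&=(\mu(w_{(t,y)}),\,w_y,\,\mu(w_{>y}))\ \in\ \nu(w_{>t}).
\end{align*}
After position $t$, the state contains only the \emph{indices} of $\ell_t$ and
$r_t$ in these two sorted lists, together with $\beta$, which says whether
$\theta(x,y,z)$ holds for some $z\leq t$. By Lemma~\ref{lem:prof}, both lists
can be computed from the annotated letter at $t$, and also from the one at
$t+1$. A transition can therefore decode the triples of its source state and of
its target state. The transitions are as follows; $\theta$ is always evaluated
by Lemma~\ref{lem:sum}.
\begin{itemize}
\item At $x$, compute $\ell_x$ and guess $r_x$. Obtain $\beta$ by evaluating
$\theta$ for $z=x$ from $\mu(w_{<x})$, $w_x$ and $r_x$, and for $z<x$ from each
triple of $\nu(w_{<x})$, $w_x$ and $r_x$.
\item At $t$ with $x<t<y$, put $\ell_t=\ell_{t-1}\cdot w_t$, guess $r_t$, and
check that $r_{t-1}=w_t\cdot r_t$. Update $\beta$ by evaluating $\theta$ for
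$z=t$ from $\ell_{t-1}$, $w_t$ and $r_t$.
\item At $y$, check that $r_{y-1}=(\mu(\varepsilon),w_y,\mu(w_{>y}))$. Update
$\beta$ by evaluating $\theta$ for $z=y$ from $\ell_{y-1}$, $w_y$ and
$\mu(w_{>y})$, and for $z>y$ from $\ell_{y-1}$, $w_y$ and each triple of
$\nu(w_{>y})$. From then on keep $\beta$ unchanged.
\end{itemize}
The correct guesses pass all checks. Conversely, in a run that passes all
checks, the $\ell_t$ are correct by forward induction from $x$, and the $r_t$ by
backward induction from $y$. Hence $\beta$ is correct.

The width is $2\lceil\log_2W\rceil+O(1)=O(mK)$. A transition can be tested in
time $2^{O(mK)}\poly(\#\theta)$, and thus by a circuit whose size has the same
form. \qed
\end{proof}

\begin{proposition}\label{prop:un}
Fix $r\geq3$. Every formula $\phi$ of rank at most $r$ with unary constants has
a pair of size $\exp_{\lfloor (r-1)/2\rfloor}(\poly(\#\phi))$.
\end{proposition}

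\begin{proof}
For odd $r$ this is Proposition~\ref{prop:bin}. For even $r$ it suffices, by
Lemma~\ref{lem:two}, to treat $r=4$. Here $m$ and $K$ are at most $\#\phi$.

Suppose first that $\phi$ is a sentence. Its inner formulae have rank at most
$2$ and at most two free variables, so they are Boolean combinations of formulae
as in Lemma~\ref{lem:narrow}. Over annotations, they have pairs of width
$\poly(\#\phi)$ and size $2^{\poly(\#\phi)}$, by Lemma~\ref{lem:bool}.
Lemma~\ref{lem:two} gives a pair for $\phi$ over annotations, of size
$2^{\poly(\#\phi)}$.

To remove the annotation, add to each state the profile of the prefix already
read and a guess for the profile of the remaining suffix. The former is empty at
the start and is updated by Lemma~\ref{lem:prof}. The latter must be empty at
the end, and each transition checks it backwards by the same lemma. Both are
then correct in every accepting run, and each transition has the annotated
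letter at its disposal. The size remains $2^{\poly(\#\phi)}$.

Now let $\phi$ have free variables. We may assume that every atom is in the
scope of a quantifier. For each atom $\alpha$ containing a free variable of
$\phi$, let $x$ be the bound variable of $\alpha$ if it has one, and any bound
variable in scope otherwise. Replace $\alpha$ by $Q_\alpha(x)$, where $Q_\alpha$
is a new predicate. This gives a sentence $\phi'$ of rank at most $4$. Let
$\eta$ be the conjunction of the formulae
$\forall x\,(Q_\alpha(x)\Leftrightarrow\alpha)$. Every marked word has exactly
one extension by the new predicates that satisfies $\eta$, and on it $\phi'$ is
equivalent to $\phi$. As $\eta$ has rank $1$, Proposition~\ref{prop:bin} gives
an automaton of polynomial size for it. We run this automaton in parallel with
either automaton for $\phi'$, guessing the new bits of each letter as part of
the target state. This is a pair for $\phi$. \qed
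\end{proof}

\subsection{Consequences}

From now on, for $d\geq3$, we put
\[
 k(d)=\begin{cases}
 \lfloor (d-1)/2\rfloor&\text{if constants are written in unary,}\\
 \lfloor d/2\rfloor&\text{if constants are written in binary.}
 \end{cases}
\]

\begin{theorem}\label{thm:up}
Fix $d\geq3$ and let $k=k(d)$. Given a nested schema $s$ of depth at most $d$,
one can compute an SPS and an LTL formula representing $s$ in time
$\exp_k(\poly(\#s))$. The satisfiability of such schemata is in $k$-EXPSPACE.
\end{theorem}

\begin{proof}
Compute $\phi_s$ by Proposition~\ref{prop:tofo}, and an automaton for it by
Proposition~\ref{prop:bin} or~\ref{prop:un}. Then apply
Proposition~\ref{prop:tosps} and Theorem~\ref{thm:source}. Since $k\geq1$, the
number $C\leq2^{\poly(\#s)}$ does not affect the bound. Finally, LTL
satisfiability is in PSPACE. \qed
\end{proof}

\section{Embedding tilings in nested schemata}\label{sec:low}

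We now show that none of these exponentials can be removed. Fix $k\geq1$.

A \emph{tiling instance} $\mathcal{T}$ consists of a finite set $\Delta$,
relations $H,V\subseteq\Delta^2$, tiles $\delta_0,\delta_1\in\Delta$, and a
number $m\geq1$ in unary. Put $t_j=\exp_j(m)$. A \emph{solution} is an array of
tiles with $t_k$ columns and any positive number of rows, in which horizontal
neighbours are in $H$, vertical neighbours are in $V$, the first row starts with
$\delta_0$, and the last row ends with $\delta_1$. Deciding whether a solution
exists is $k$-EXPSPACE-hard, by the standard encoding of space-bounded
computations as corridor tilings \cite{tilings}.

\subsection{The transformation}

The rows are written one after another on $[0,n]$. Columns are numbered by
nested counters, in the manner of \cite{stockmeyer}.

\begin{definition}
A \emph{$1$-block} is a single position. Its \emph{value} is the number in
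$[0,t_1)$ whose binary digits are given by $\adr^0,\dots,\adr^{m-1}$ at this
position. For $1\leq j\leq k$, a \emph{$(j+1)$-block} is a sequence of $t_j$
consecutive $j$-blocks with values $0,1,\dots,t_j-1$. If $j<k$, its value is the
number in $[0,t_{j+1})$ whose digit of weight $2^v$ is given by $\bit^j$ at the
start of its $j$-block of value $v$.
\end{definition}

A $k$-block stands for a cell, and its value is the column of the cell. A
$(k+1)$-block stands for a row.

\begin{example}
For $m=1$ and $k=2$, a cell has two positions and a row has four cells. Along a
row, $\adr^0$ reads $01\,01\,01\,01$ and $\bit^1$ reads $00\,10\,01\,11$.
\end{example}

The variable $\st^j$ will mark the starts of the $j$-blocks, and $\car^j$ will
hold the carries arising when $1$ is added to the value of a $(j+1)$-block. We
abbreviate $\bigwedge_{\vx=0}^{\vn}$ to $\bigwedge_\vx$ and
$\bigwedge_{\vx=0}^{\vn}\bigwedge_{\vy=\vx+1}^{\vn}$ to $\bigwedge_{\vx<\vy}$,
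and we define
\begin{align*}
 \Next_j(\vx,\vy)&=\st^j_\vx\land\st^j_\vy\land
    \bigwedge_{\vz=\vx+1}^{\vy-1}\neg\st^j_\vz,\qquad
 \Last_j(\vx)=\st^j_\vx\land\bigwedge_{\vz=\vx+1}^{\vn}\neg\st^j_\vz,\\
 [\vx'\in\vx]_j\,s&=\bigwedge_{\vx'=\vx}^{\vn}\Big(\big(\st^j_{\vx'}\land
    \bigwedge_{\vz=\vx+1}^{\vx'}\neg\st^{j+1}_\vz\big)\Rightarrow s\Big).
\end{align*}
In the last schema $\vx'$ ranges over the starts of the $j$-blocks inside the
$(j+1)$-block that starts at $\vx$. In the \emph{binary variant} of the
construction, the case $j=1$ is instead defined by
\[
 [\vx'\in\vx]_1\,s=\bigwedge_{\vx'=\vx}^{\vx+(2^m-1)}s .
\]

Let $\vx$ and $\vy$ be starts of $j$-blocks with values $v$ and $v'$. For
$j\leq k$, the schemata $\Eq_j(\vx,\vy)$, $\Succ_j(\vx,\vy)$, $\Zero_j(\vx)$ and
$\Max_j(\vx)$ are meant to express, respectively,
\begin{equation}\label{eq:meaning}
 v'=v,\qquad v'\equiv v+1 \pmod{t_j},\qquad v=0,\qquad v=t_j-1.
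\end{equation}
For $j=1$ they are formulae without iterations, of size $\poly(m)$, on the
variables $\adr^0,\dots,\adr^{m-1}$. For $1\leq j<k$ we put
\begin{align*}
 \Eq_{j+1}(\vx,\vy)&=[\vx'\in\vx]_j\,[\vy'\in\vy]_j\,
   \big(\Eq_j(\vx',\vy')\Rightarrow
   (\bit^j_{\vy'}\Leftrightarrow\bit^j_{\vx'})\big),\\
 \Succ_{j+1}(\vx,\vy)&=[\vx'\in\vx]_j\,[\vy'\in\vy]_j\,
   \big(\Eq_j(\vx',\vy')\Rightarrow
   (\bit^j_{\vy'}\Leftrightarrow\bit^j_{\vx'}\oplus\car^j_{\vx'})\big),\\
 \Zero_{j+1}(\vx)&=[\vx'\in\vx]_j\,\neg\bit^j_{\vx'},\qquad
 \Max_{j+1}(\vx)=[\vx'\in\vx]_j\,\bit^j_{\vx'}.
\end{align*}
For $1\leq j\leq k$, let $\Ax_j$ be the conjunction of the following schemata,
where \eqref{ax:c} is omitted if $j=k$:
\begin{gather}
 \st^{j+1}_0\land\bigwedge_\vx
   \big(\st^{j+1}_\vx\Leftrightarrow\st^j_\vx\land\Zero_j(\vx)\big),
   \label{ax:a}\\
 \bigwedge_{\vx<\vy}\big(\Next_j(\vx,\vy)\Rightarrow\Succ_j(\vx,\vy)\big)\land
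 \bigwedge_\vx\big(\Last_j(\vx)\Rightarrow\Max_j(\vx)\big),\label{ax:b}\\
 \begin{gathered}
 \bigwedge_\vx(\st^{j+1}_\vx\Rightarrow\car^j_\vx)\ \land\\
 \bigwedge_{\vx<\vy}\big(\Next_j(\vx,\vy)\land\neg\st^{j+1}_\vy\Rightarrow
   (\car^j_\vy\Leftrightarrow\car^j_\vx\land\bit^j_\vx)\big).
 \end{gathered}\label{ax:c}
\end{gather}

Tiles are represented by variables $\tile^\delta$ for $\delta\in\Delta$. Let
$H(\vx,\vy)$ be the disjunction of $\tile^\delta_\vx\land\tile^{\delta'}_\vy$
over $(\delta,\delta')\in H$, and define $V(\vx,\vy)$ likewise. A variable
$\odd$ will colour the rows alternately, and we put
\[
 \Adj(\vx,\vy)=(\odd_\vx\oplus\odd_\vy)\land\bigwedge_{\vz=\vx+1}^{\vy}
 \big(\st^{k+1}_\vz\Rightarrow(\odd_\vz\Leftrightarrow\odd_\vy)\big).
\]

\begin{definition}
The schema $s_{\mathcal{T}}$ is the conjunction of $\bigwedge_\vx\st^1_\vx$, of
$\Ax_1,\dots,\Ax_k$, of an iteration stating that exactly one $\tile^\delta$
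holds at each position of $[0,n]$, and of
\begin{gather}
 \bigwedge_{\vx<\vy}\big(\Next_1(\vx,\vy)\Rightarrow
   ((\odd_\vx\oplus\odd_\vy)\Leftrightarrow\st^{k+1}_\vy)\big),\label{t:col}\\
 \tile^{\delta_0}_0\land
 \bigwedge_\vx\big(\Last_k(\vx)\Rightarrow\tile^{\delta_1}_\vx\big),
   \label{t:end}\\
 \bigwedge_{\vx<\vy}\big(\Next_k(\vx,\vy)\land\neg\st^{k+1}_\vy
   \Rightarrow H(\vx,\vy)\big),\label{t:h}\\
 \bigwedge_{\vx<\vy}\big(\st^k_\vx\land\st^k_\vy\land\Eq_k(\vx,\vy)\land
   \Adj(\vx,\vy)\Rightarrow V(\vx,\vy)\big).\label{t:v}
\end{gather}
\end{definition}

\begin{proposition}\label{prop:depth}
The schema $s_{\mathcal{T}}$ has depth $2k+1$ and its constants are $-1$, $0$
and $1$. For $k\geq2$ its binary variant has depth $2k$. Both are computable in
polynomial time, the latter with binary constants.
\end{proposition}

\begin{proof}
The schemata $\Eq_{j+1}$ and $\Succ_{j+1}$ each contain one copy of $\Eq_j$, so
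the size is polynomial. Let $e_j$ be the common depth of $\Eq_j$ and $\Succ_j$.
Then $e_1=0$ and $e_{j+1}=2+\max(1,e_j)$, whence $\max(1,e_j)=2j-1$. In the
binary variant $e_2=2$ instead, whence $e_j=2j-2$. The schemata $\Next_j$,
$\Last_j$ and $\Adj$ have depth $1$, and $\Zero_j$ and $\Max_j$ have depth at
most $2$. In both variants the total depth is therefore $2+\max(1,e_k)$. \qed
\end{proof}

\subsection{Soundness and completeness}

The arguments below apply to both variants. For $1\leq j\leq k+1$, call an
interpretation \emph{$j$-correct} if:
\begin{itemize}
\item $[0,n]$ is a concatenation of $j$-blocks;
\item for $h\leq j$, the variable $\st^h$ holds in $[0,n]$ exactly at the starts
of the $h$-blocks of this decomposition;
\item for $h<\min(j,k)$, the variable $\car^h$ holds at the start of an
$h$-block iff $\bit^h$ holds at the starts of all earlier $h$-blocks of the same
$(h+1)$-block.
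\end{itemize}

\begin{lemma}\label{lem:blocks}
Let $j\leq k$. In a $j$-correct interpretation, $\Eq_j$, $\Succ_j$, $\Zero_j$
and $\Max_j$ have the meanings \eqref{eq:meaning} at the starts of $j$-blocks.
Such an interpretation satisfies $\Ax_j$ iff it is $(j+1)$-correct.
\end{lemma}

\begin{proof}
The first claim is proved by induction on $j$, the case $j=1$ holding by
definition. For $j>1$, the interpretation is also $(j-1)$-correct. Each value
occurs once among the $(j-1)$-blocks of a $j$-block, so $\Eq_{j-1}$ matches
exactly the digits of equal weight in the two blocks. Moreover $\car^{j-1}$
holds exactly at the digits that change when $1$ is added. The four meanings
follow.

Given the first claim, \eqref{ax:a} and \eqref{ax:b} say that the values of the
$j$-blocks start with $0$, increase by $1$ modulo $t_j$ and end with $t_j-1$,
and that $\st^{j+1}$ marks the starts of those of value $0$. Equivalently,
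$[0,n]$ is a concatenation of $(j+1)$-blocks whose starts are marked by
$\st^{j+1}$. Finally \eqref{ax:c} is the inductive form of the condition on
$\car^j$. \qed
\end{proof}

\begin{theorem}\label{thm:red}
The schema $s_{\mathcal{T}}$ is satisfiable iff $\mathcal{T}$ has a solution.
Every model $(\sigma,n)$ yields a solution with at most $n+1$ rows.
\end{theorem}

\begin{proof}
A model is $1$-correct, and thus $(k+1)$-correct by Lemma~\ref{lem:blocks}. So
$[0,n]$ consists of at most $n+1$ rows of $t_k$ cells. Give each cell the tile
at its first position. By \eqref{t:col}, $\odd$ is constant on rows and
alternates between them. For $x<y$, the first conjunct of $\Adj(x,y)$ says that
an odd number of rows start in $(x,y]$, and the second that at most one does.
Hence $\Adj(x,y)$ holds iff $y$ lies in the row following that of $x$. Now
\eqref{t:end}, \eqref{t:h} and \eqref{t:v} are exactly the conditions on a
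solution.

Conversely, let a solution be given. There are $j$-blocks of every value, by
induction on $j$, because different levels use different variables. Concatenate
as many $(k+1)$-blocks as the solution has rows, and set $\st^j$, $\car^j$ and
$\odd$ as intended. Give each position the tile of its cell. By
Lemma~\ref{lem:blocks} and the preceding paragraph, this is a model. \qed
\end{proof}

\subsection{Consequences}

\begin{theorem}\label{thm:main}
Fix $d\geq3$ and let $k=k(d)$.
\begin{enumerate}
\item The satisfiability of nested schemata of depth at most $d$ is
$k$-EXPSPACE-complete.
\item No satisfiability-preserving translation of these schemata into LTL, or
into SPS, runs in time $\exp_{k-1}(\poly)$.
\item There are nested schemata $s_m$ of depth at most $d$ and size $\poly(m)$
such that every LTL formula representing $s_m$ has size $\Omega(\exp_k(m))$.
\end{enumerate}
\end{theorem}

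\begin{proof}
For unary constants, and for $d=3$, we have $2k+1\leq d$ and we use
$s_{\mathcal{T}}$. For binary constants and $d\geq4$, we have $k\geq2$ and
$2k\leq d$, and we use the binary variant. Item 1 follows from
Proposition~\ref{prop:depth} and Theorems~\ref{thm:red} and~\ref{thm:up}.

A translation as in item 2 would put a $k$-EXPSPACE-hard problem into
$(k-1)$-EXPSPACE, which contradicts the space hierarchy theorem.

For item 3 we use a tiling that counts. The tiles are the tuples
$(b,c,l,f)\in\{0,1\}^4$ such that $l=1$ implies $c=1$, and $f=1$ implies $b=0$.
The components are a digit, a carry, and flags for the first column and the
first row. Writing $(b',c',l',f')$ for the second tile of a pair, let
\[
 H:\ c'=b\land c,\ l'=0,\ f'=f;\qquad
 V:\ b'=b\oplus c,\ l'=l,\ f'=0.
\]
Let $\delta_0=(0,1,1,1)$ and $\delta_1=(1,1,0,0)$. In a solution, the digits of
the first row are all $0$, each further row adds $1$ modulo $2^{t_k}$, and the
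digits of the last row are all $1$. So every solution has at least $2^{t_k}$
rows, and there is one with exactly that many. By Theorem~\ref{thm:red}, the
corresponding schema $s_m$ is satisfiable and all its models have
$n+1\geq2^{t_k}$.

Let $\phi$ represent $s_m$, and take a B\"uchi automaton for $\phi$ with
$M=2^{O(\#\phi)}$ states. Consider an accepting run on an initial segment of
least possible length $n$. If $n\geq M$, two of the states at the instants
$0,\dots,n$ coincide. Removing the part between them gives an accepted initial
segment of smaller length, a contradiction. Hence $M\geq n+1\geq2^{t_k}$, and
$\#\phi=\Omega(t_k)$. \qed
\end{proof}

\begin{remark}
Item 3 holds however the LTL formula is found and however many auxiliary
variables it has. Item 1 shows that Proposition~\ref{prop:un} needs unary
constants: at every even depth $d\geq4$ binary constants cost one more
exponential, whereas at every odd depth $d\geq3$ they cost none.
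\end{remark}

\section{Application to first-order logic}\label{sec:fo}

The classification carries over to FO$[<]$. For infinite words we use the two
devices of \cite{source}, initial segments and the finite description of
ultimately periodic models, and we check that neither raises the rank.

\begin{theorem}\label{thm:fo}
Fix $d\geq3$. The satisfiability of FO$[<]$ sentences of rank at most $d$, with
arbitrarily many unary predicates, is
$\lfloor (d-1)/2\rfloor$-EXPSPACE-complete, both on finite words and on
$\omega$-words.
\end{theorem}

\begin{proof}
Let $k=\lfloor (d-1)/2\rfloor$. On finite words, Proposition~\ref{prop:un} gives
an automaton of size $\exp_k(\poly)$. Its nonemptiness is decidable in space
polynomial in this size, by guessing a run and applying Savitch's theorem. For
hardness, read $s_{\mathcal{T}}$ as a sentence about the word on $[0,n]$. Each
iteration becomes a quantifier guarded by strict or non-strict comparisons. The
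only indices other than plain bound variables are in the conjuncts $\st^{j+1}_0$
and $\tile^{\delta_0}_0$, which are expressible with rank $2$. The rank is
therefore $2k+1\leq d$.

The finite case reduces to the infinite one. Relativise all quantifiers to a new
predicate, and state, with rank $2$, that it holds exactly on a nonempty finite
prefix.

For the converse reduction, let $\phi$ have rank at most $d$. If it is
satisfiable, it has a model $uv^\omega$ with $u,v$ nonempty \cite{buchi}. We use
two standard facts (see \cite{thomas}). Equivalence up to rank $d$ is preserved
by concatenation, also for words with distinguished positions; and $v^g$ and
$v^{g'}$ are equivalent whenever $g,g'\geq2^d$.

Describe a position of $uv^\omega$ by a position of $uv$ and a \emph{copy
number}, which is $0$ in $u$ and $g$ in the $g$-th copy of $v$. Let $D=2^d+1$.
Suppose that the free variables of a subformula $\exists x\,\psi$ have copy
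numbers at most $G$, and that there is a witness with copy number greater than
$G+D$. By the two facts, we may shorten to $v^{2^d}$ the sequence of copies
strictly between copy $G$ and that of the witness. The word is still
$uv^\omega$, and the witness now has copy number $G+D$. By induction, a
quantifier at nesting level $j$ may thus be restricted to copy numbers at most
$jD$.

We can now evaluate $\phi$ on the finite word $uv$, with a new predicate
$\mathrm{pfx}$ marking $u$. Replace each $\exists x$ at level $j$ by a
disjunction over the copy number $g\leq jD$ of $x$. In each disjunct, quantify
$x$ over the positions satisfying $\mathrm{pfx}$ if $g=0$, and over the other
positions if $g>0$. Keep a comparison if its two variables have the same copy
number, and replace it by its truth value otherwise. Add a sentence of rank $2$
saying that $\mathrm{pfx}$ marks a nonempty proper prefix. The result has rank
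at most $d$ and, as $d$ is fixed, polynomial size. It has a finite model iff
$\phi$ has an ultimately periodic one. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:end}

When both bounds of an iteration may depend on enclosing iterations, the
translation of \cite{source} extends to each depth $d\geq3$ at the price of
exactly $\lfloor (d-1)/2\rfloor$ exponentials for unary constants, and
$\lfloor d/2\rfloor$ for binary ones. Comparing two counters takes one iteration
inside each of them, and Section~\ref{sec:up} shows that no other encoding gains
exponentials at a higher rate.

\emph{Future work.} Our bounds determine the height of the tower but not the
polynomial at its top. The translation also relies on auxiliary variables, so it
does not give the size of the smallest LTL formula \emph{equivalent} to a
first-order sentence of rank $d$. It would be interesting to know whether that
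size is also bounded by a tower of height $d/2+O(1)$ in the size of the
sentence.

\end{document}
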